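# The weakest constant-rank-type condition for reduction to MFCQ together with a local error bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Constant rank constraint qualifications (CQs) have two useful consequences for a finite system of $\mathcal C^1$ constraints. A local error bound (LEB) holds, and the system can be reduced to one satisfying the Mangasarian-Fromovitz CQ (MFCQ) by deleting constraints and turning inequalities into equalities. The weakest CQ known to give both is the constrained constant rank of the subspace component (C-CRSC) condition of Andreani, da Rosa and Secchin. We introduce a strictly weaker condition, *active CRSC*, and prove that it is necessary and sufficient for the two properties to hold together. An intermediate condition characterizes the case where, in addition, the inequalities of the subspace component vanish locally on the feasible set. For real analytic constraints, we show that LEB alone forces a constant rank property. Consequently, an analytic system with LEB can be reduced to MFCQ exactly when its feasible set and its linearized cone have the same dimension at the point. For affine equalities and convex inequalities, both new conditions are equivalent to LEB. The two characterizations for $\mathcal C^1$ constraints also hold on every finite-dimensional Riemannian manifold.

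## 1 Introduction

Our subject is the constraint system of the nonlinear program

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0, \tag{NLP}$$

with $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ of class $\mathcal C^1$. Its feasible set is denoted by $\Omega$.

The Mangasarian-Fromovitz constraint qualification (MFCQ) [11] is destroyed by harmless changes in a model, such as writing an equality as two inequalities. Constant rank conditions tolerate this kind of redundancy. Lu [10] showed that under Janin's condition [7] the constraints can be locally rewritten so that MFCQ holds. Minchenko [12] extended this to the *constant rank of the subspace component* (CRSC) condition [4], which also implies a local error bound (LEB) [4, 6].

Andreani, da Rosa and Secchin [2] call such a rewriting a *reduction*. They introduced *constrained CRSC* (C-CRSC), which is strictly weaker than CRSC. Their main result [2, Theorems 5 and 6] is that C-CRSC at $x^*\in\Omega$ has three consequences:

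**P1.** some reduction of $\Omega$ satisfies MFCQ at $x^*$;

**P2.** LEB holds at $x^*$;

**P3.** the inequalities of the subspace component vanish on $\Omega$ near $x^*$.

Neither of P1 and P2 implies the other; see the systems in [2, Examples 4 and 8]. In December 2026, C-CRSC was still the weakest CQ known to imply P1 [3].

There is less work in the converse direction. For systems of equations, Behling and Iusem [5] proved that LEB forces the Jacobian to have locally constant rank on the solution set, and that this set is locally a manifold. With inequalities both conclusions fail. LEB by itself has general characterizations [8, 15], but they do not address reductions.

Here we determine exactly which rank conditions correspond to the conclusions of [2]. The contributions are the following.

- *We characterize P1 and P2 together.* For $\mathcal C^1$ data, they hold if and only if a new condition, *active CRSC* (A-CRSC), holds (Theorem 1). Every CQ that guarantees both properties therefore implies A-CRSC.

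- *We characterize P1, P2 and P3 together* by a simpler condition, *basic CRSC* (B-CRSC), in Theorem 2. The implications
$$\text{C-CRSC}\ \Longrightarrow\ \text{B-CRSC}\ \Longrightarrow\ \text{A-CRSC}$$
are strict. C-CRSC can fail on a whole feasible neighbourhood on which B-CRSC holds.

- *We describe the geometry imposed by LEB.* Under LEB, $\Omega$ has an MFCQ description by some $\mathcal C^1$ functions if and only if its linearized cones have locally constant dimension (Theorem 3). If the data are real analytic and LEB holds, then $\Omega$ is locally the closure of an open subset of a manifold defined by some of the constraints (Theorem 4). In that case P1 amounts to an equality of two dimensions (Corollary 2).

Section 2 fixes the terminology, and Section 3 compares error bounds for different descriptions of a set. The new CQs and the two characterizations are in Section 4. Section 5 treats the consequences of LEB and the Riemannian setting, and Section 6 concludes.

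**Notation:** We use $\|\cdot\|$ for the Euclidean norm and $d(x,\Omega)$ for the distance to $\Omega$. The residual is $\rho(x)=\|(h(x),g(x)_+)\|_\infty$, and $J(x)=\{j\mid g_j(x)=0\}$. For a map $s$, the matrix $\nabla s(x)$ has the gradients of its components as columns, and $s_I$ collects the components indexed by $I$. "Near $x^*$" means "in some ball centred at $x^*$". The dimension of a convex cone is that of its span.

## 2 CQs and the subspace component

Fix $x^*\in\Omega$. Inequalities inactive at $x^*$ hold strictly near $x^*$, and we use this without comment. For $x\in\Omega$, the *tangent cone* $T_\Omega(x)$ consists of the limits of $(z^k-x)/t_k$ with $z^k\in\Omega$ and $t_k\downarrow0$. It is contained in the *linearized cone*

$$L_\Omega(x)=\{d\mid \nabla h(x)^td=0,\ \nabla g_{J(x)}(x)^td\le0\}.$$

For $D\subseteq J(x^*)$ we define, with all gradients taken at $x^*$,

$$C_D=\{\nabla h(x^*)\lambda+\nabla g_D(x^*)\mu\mid\mu\ge0\},\qquad L_D=\{d\mid\nabla h(x^*)^td=0,\ \nabla g_D(x^*)^td\le0\}.$$

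By Farkas' lemma, each of these cones is the polar of the other. Following [4], let

$$J_-=\{j\in J(x^*)\mid-\nabla g_j(x^*)\in C_{J(x^*)}\},\qquad J_+=J(x^*)\setminus J_-.$$

The *subspace component* is $S=\operatorname{span}\{\nabla h(x^*),\nabla g_{J_-}(x^*)\}$, and we put $r=\dim S$. We also need the set

$$J_0=\{j\mid g_j=0\text{ on }\Omega\text{ near }x^*\}.$$

Property P3 says that $J_-\subseteq J_0$.

**Definition 1.** *The point $x^*$ satisfies*

1. *MFCQ if the gradients $\nabla h_i(x^*)$ are linearly independent and some $d$ satisfies $\nabla h(x^*)^td=0$ and $\nabla g_{J(x^*)}(x^*)^td<0$;*

2. *LEB if there is $\kappa>0$ such that $d(x,\Omega)\le\kappa\rho(x)$ near $x^*$;*

3. *MFCQ-reducible [2] if there are index sets $I'$, $J'_=\subseteq J_-$ and $J'$, with $J'\cap J'_==\emptyset$, such that*
$$\Omega'=\{x\mid h_{I'}(x)=0,\ g_{J'_=}(x)=0,\ g_{J'}(x)\le0\}$$
*coincides with $\Omega$ near $x^*$ and satisfies MFCQ at $x^*$. We then call $\Omega'$ an MFCQ reduction;*

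4. *CRSC [4] if $\{\nabla h(x),\nabla g_{J_-}(x)\}$ has rank $r$ near $x^*$;*

5. *C-CRSC [2] if there are $\mathcal I\subseteq\{1,\dots,m\}$ and $\mathcal J\subseteq J_-$ such that:*
   - *(C1) $\{\nabla h_{\mathcal I}(x),\nabla g_{\mathcal J}(x)\}$ has constant rank near $x^*$;*
   - *(C2) each $-\nabla g_j(x^*)$, $j\in\mathcal J$, equals $\nabla h_{\mathcal I}(x^*)\lambda+\nabla g_{\mathcal J}(x^*)\mu$ for some $\lambda$ and some $\mu\ge0$;*
   - *(C3) $\{\nabla h(x),\nabla g_{J_-}(x)\}$ has rank $r$ on $\{h_{\mathcal I}=0,\ g_{\mathcal J}=0\}$ near $x^*$.*

We rely on the following classical facts. MFCQ implies LEB [13]. Under MFCQ with $q$ equalities, the tangent and linearized cones coincide and have dimension $n-q$. Both MFCQ and LEB persist at nearby feasible points. Finally, if $\varphi$ is $\mathcal C^1$ and $x^k,z^k\to x^*$, then

$$\varphi(x^k)-\varphi(z^k)=\nabla\varphi(x^*)^t(x^k-z^k)+o(\|x^k-z^k\|). \tag{1}$$

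The next lemma is also known (compare [4, 12]).

**Lemma 1.** *There is $\bar d\in S^\perp$ with $\nabla g_{J_+}(x^*)^t\bar d<0$. Moreover, $L_\Omega(x^*)$ spans $S^\perp$, and $C_{J_-}=S$.*

*Proof.* By polarity, an active index $j$ lies in $J_-$ if and only if $\nabla g_j(x^*)$ is orthogonal to $L_\Omega(x^*)$. Hence $L_\Omega(x^*)\subseteq S^\perp$, and each $j\in J_+$ has a vector $d^j\in L_\Omega(x^*)$ with $\nabla g_j(x^*)^td^j<0$. Let $\bar d$ be the sum of these vectors. A neighbourhood of $\bar d$ in $S^\perp$ lies in $L_\Omega(x^*)$, which gives the second claim.

For $j\in J_-$, write $-\nabla g_j(x^*)=\nabla h(x^*)\lambda+\nabla g_{J(x^*)}(x^*)\mu$ with $\mu\ge0$. Multiplying by $\bar d$ gives $\mu_{J_+}=0$. Thus $-\nabla g_j(x^*)\in C_{J_-}$, and $C_{J_-}=S$. ☐

In particular, for $j\in J(x^*)$ we have $\nabla g_j(x^*)\in S$ exactly when $j\in J_-$.

## 3 Reductions and error bounds

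Our first lemma adapts the usual proof that LEB implies Abadie's CQ. The active set is taken at nearby points, while the gradients are taken at $x^*$.

**Lemma 2.** *Assume LEB at $x^*$.*

*(a) Let $x^k\to x^*$ be feasible with $J(x^k)=D$ for all $k$. Every $d\in L_D$ is the limit of a sequence $w^k\in T_\Omega(x^k)$.*

*(b) If a $\mathcal C^1$ function $\varphi$ vanishes on $\Omega$ near $x^*$, then $\pm\nabla\varphi(x^*)\in C_{J(x)}$ for all $x\in\Omega$ near $x^*$.*

*In particular, $T_\Omega(x^*)=L_\Omega(x^*)$ and $J_0\subseteq J_-$.*

*Proof.* (a) Put $\varepsilon_k=\|(\nabla h(x^k)^td,\,(\nabla g_D(x^k)^td)_+)\|_\infty$, so that $\varepsilon_k\to0$. For fixed large $k$, we have $\rho(x^k+td)\le t\varepsilon_k+o(t)$ as $t\downarrow0$. If $z(t)$ is a projection of $x^k+td$ onto $\Omega$, LEB gives

$$\left\|\frac{z(t)-x^k}{t}-d\right\|\le\kappa\varepsilon_k+o(1).$$

Any cluster point $w^k$ of the quotient belongs to $T_\Omega(x^k)$ and satisfies $\|w^k-d\|\le\kappa\varepsilon_k$.

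(b) Otherwise the conclusion fails along a feasible sequence $x^k\to x^*$, and we may assume that $J(x^k)=D$ is constant. Take $d\in L_D$ and $w^k$ as in (a). For large $k$ we have $\nabla\varphi(x^k)^tw^k=0$, so $\nabla\varphi(x^*)^td=0$. By polarity, $\pm\nabla\varphi(x^*)\in C_D$, a contradiction.

For the last claims, use (a) with $x^k=x^*$, recalling that tangent cones are closed, and (b) with $x=x^*$. ☐

The second lemma identifies constraints that can be discarded under LEB. For systems of equations, it yields the manifold property found in [5].

**Lemma 3.** *Assume LEB at $x^*$. Let $F$ be a $\mathcal C^1$ map vanishing on $\Omega$ near $x^*$, and suppose that $W=\operatorname{range}\nabla F(x^*)$ contains every $\nabla h_i(x^*)$. Put $N=\{j\in J(x^*)\mid\nabla g_j(x^*)\notin W\}$. Then $\Omega$ coincides near $x^*$ with $\{F=0,\ g_N\le0\}$.*

*Proof.* One inclusion is clear. If the other fails, there are $x^k\to x^*$ with $F(x^k)=0$, $g_N(x^k)\le0$ and $t_k=d(x^k,\Omega)>0$. Let $z^k$ be a projection of $x^k$ onto $\Omega$. Then $z^k\to x^*$ and $F(z^k)=0$ for large $k$. By (1),

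$$w^t(x^k-z^k)=o(t_k)\quad\text{for each } w\in W.$$

Using (1) again, $h(x^k)=o(t_k)$ and $g_j(x^k)\le g_j(z^k)+o(t_k)\le o(t_k)$ for $j\in J(x^*)\setminus N$. Hence $\rho(x^k)=o(t_k)$, contradicting LEB. ☐

The third lemma transfers an error bound back to the original system. The idea of using the inequalities that are active at the projection comes from [2, Lemma 6]. Here the two sets are not assumed to coincide.

**Lemma 4.** *Let $K\subseteq J(x^*)$, and suppose that $\Omega'=\{h_I=0,\ g_K=0,\ g_N\le0\}$ satisfies LEB at $x^*$ with respect to this description. Suppose also that every $z\in\Omega'$ near $x^*$ belongs to $\Omega$ and satisfies*

$$-\nabla g_\ell(x^*)\in C_{J(z)}\quad\text{for all }\ell\in K. \tag{2}$$

*Then $\Omega$ and $\Omega'$ coincide near $x^*$, and $\Omega$ satisfies LEB at $x^*$.*

*Proof.* Both conclusions follow once we show that $d(x,\Omega')\le\kappa\rho(x)$ near $x^*$ for some $\kappa$. If this fails, there are $x^k\to x^*$ with $t_k=d(x^k,\Omega')>0$ and $\rho(x^k)=o(t_k)$.

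Let $z^k$ be a projection of $x^k$ onto $\Omega'$. Along a subsequence, $z^k\in\Omega$, $J(z^k)=D\supseteq K$ and $(x^k-z^k)/t_k\to v$. Since $h(z^k)=0$ and $g_D(z^k)=0$, formula (1) gives $v\in L_D$.

For $\ell\in K$, both $\nabla g_\ell(x^*)$ and its negative lie in $C_D$, by (2). Thus $\nabla g_\ell(x^*)^tv=0$, and $g_\ell(x^k)=o(t_k)$ by (1). The residual of $\Omega'$ at $x^k$ is therefore $o(t_k)$, contradicting LEB for $\Omega'$. ☐

## 4 Two new constant-rank type CQs (A-CRSC and B-CRSC)

A *basis* is a pair $B=(I,K)$, with $I\subseteq\{1,\dots,m\}$ and $K\subseteq J_-$, such that the gradients $\nabla h_I(x^*),\nabla g_K(x^*)$ form a basis of $S$. We write $F_B=(h_I,g_K)$ and

$$M_B=\{F_B=0\},\qquad \Omega_B=\{F_B=0,\ g_{J_+}\le0\},\qquad \Omega_B^<=\{F_B=0,\ g_{J_+}<0\}.$$

Near $x^*$, the matrix $\nabla F_B(x)$ has rank $r$ and $M_B$ is a $\mathcal C^1$ manifold of dimension $n-r$. By Lemma 1, $\Omega_B$ satisfies MFCQ at $x^*$. Finally, let

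$$A(x)=\{j\in J_-\mid g_j(x)\ge0\}$$

index the inequalities of the subspace component that are active or violated at $x$. Note that $K\subseteq A(x)$ on $M_B$.

**Definition 2.** *The point $x^*$ satisfies* active CRSC *(A-CRSC) if there is a basis $B=(I,K)$ such that, for all $x\in\Omega_B^<$ near $x^*$,*

- *(A1) $\{\nabla h(x),\nabla g_{A(x)}(x)\}$ has rank $r$;*
- *(A2) $-\nabla g_\ell(x^*)\in C_{A(x)}$ for all $\ell\in K$.*

*It satisfies* basic CRSC *(B-CRSC) if there is a basis $B$ such that $\{\nabla h(x),\nabla g_{J_-}(x)\}$ has rank $r$ for all $x\in\Omega_B^<$ near $x^*$.*

Neither condition requires knowledge of $\Omega$ or $J_0$, since the candidate sets $\Omega_B^<$ are selected using only the active gradients at $x^*$. There are three relaxations of C-CRSC. The manifold may be cut out by any basis, with no analogue of (C2). Only the part of it where $g_{J_+}<0$ is tested. In A-CRSC, moreover, the inequalities that hold strictly at $x$ are left out of the rank.

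The following lemma converts rank information into sign information.

**Lemma 5.** *Let $B$ be a basis.*

*(a) Every point of $\Omega_B$ near $x^*$ is a limit of points of $\Omega_B^<$.*

*(b) Let $\varphi$ be $\mathcal C^1$ with $\varphi(x^*)=0$. Suppose that $\nabla\varphi(x)\in\operatorname{range}\nabla F_B(x)$ at every $x\in\Omega_B^<$ near $x^*$ where $\varphi(x)>0$. Then $\varphi\le0$ on $\Omega_B$ near $x^*$.*

*Proof.* The implicit function theorem gives a $\mathcal C^1$ parametrization $\psi:U\to M_B$ of a neighbourhood of $x^*$ in $M_B$. Here $U$ is an open ball around $0$ in $S^\perp$, $\psi(0)=x^*$, and $\psi'(0)$ is the inclusion. Put $G_j=g_j\circ\psi$ for $j\in J_+$. After shrinking $U$, there are $\gamma,\Lambda>0$ such that

$$G_j'(y)\bar d\le-\gamma\quad\text{and}\quad\|G_j'(y)\|\le\Lambda\qquad(y\in U,\ j\in J_+).$$

Let $\psi(y)\in\Omega_B$. Then $G_j(y+s\bar d)\le-\gamma s<0$ whenever $s>0$ and $y+s\bar d\in U$. This proves (a).

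For (b), shrink $U$ so that the hypothesis holds on $\psi(U)\cap\Omega_B^<$. Take $y\ne0$ small with $\psi(y)\in\Omega_B$, and put $\tau=2\Lambda\|y\|/\gamma$. The polygonal path with successive vertices

$$0,\qquad \tau\bar d,\qquad y+\tau\bar d,\qquad y$$

lies in $U$. On its first and last sides, $G_j(s\bar d)\le-\gamma s$ and $G_j(y+s\bar d)\le-\gamma s$. On the middle side, $G_j\le\Lambda\|y\|-\gamma\tau<0$. Its image under $\psi$ is thus a piecewise $\mathcal C^1$ path $c:[0,1]\to M_B$ from $x^*$ to $\psi(y)$, with $c(t)\in\Omega_B^<$ for $0<t<1$.

Suppose $\varphi(c(1))>0$, and let $t_0$ be the last time at which $\varphi(c(t_0))\le0$. Since $F_B\circ c=0$, the hypothesis gives $(\varphi\circ c)'=0$ on $(t_0,1)$, apart from finitely many points. Hence $\varphi(c(1))=\varphi(c(t_0))\le0$, a contradiction. ☐

We can now prove the main result.

**Theorem 1.** *For $\mathcal C^1$ constraints and $x^*\in\Omega$, the following are equivalent:*

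*(a) A-CRSC holds at $x^*$;*

*(b) MFCQ-reducible and LEB hold at $x^*$;*

*(c) LEB holds at $x^*$, and $\{\nabla h(x^*),\nabla g_{J_0}(x^*)\}$ has rank $r$.*

*When they hold, three properties of a basis $B=(I,K)$ are equivalent: A-CRSC holds with $B$; $\Omega_B$ is an MFCQ reduction; $K\subseteq J_0$.*

*Proof.* (a)⇒(b). Let A-CRSC hold with $B$. For $x\in\Omega_B^<$ near $x^*$, the family in (A1) contains the $r$ independent columns of $\nabla F_B(x)$. All its members therefore lie in $\operatorname{range}\nabla F_B(x)$. Applying Lemma 5(b) to each $\pm h_i$ and each $g_j$, $j\in J_-$, gives $\Omega_B\subseteq\Omega$ near $x^*$.

Let $z\in\Omega_B$ be near $x^*$. As $z$ is feasible, $g_j(z)<0$ for $j\notin J(z)$. By Lemma 5(a), there are points $x\in\Omega_B^<$ arbitrarily close to $z$ with $A(x)\subseteq J(z)$. So (A2) implies (2).

The system $\Omega_B$ satisfies MFCQ, and hence LEB. Lemma 4 now shows that $\Omega_B$ is an MFCQ reduction and that $\Omega$ satisfies LEB.

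(b)⇒(c). Let $\Omega'$ be an MFCQ reduction with $q=|I'|+|J'_=|$ equalities. Their gradients at $x^*$ are independent, and $J'_=\subseteq J_0$. The cone $T_{\Omega'}(x^*)=T_\Omega(x^*)$ has dimension $n-q$ and lies in $L_\Omega(x^*)\subseteq S^\perp$. Thus $q\ge r$, and the rank in (c) is at least $r$. It is at most $r$ because $J_0\subseteq J_-$ by Lemma 2.

(c)⇒(a). Since $J_0\subseteq J_-$, there is a basis $B=(I,K)$ with $K\subseteq J_0$. Take any such basis. Lemma 3, with $F=F_B$, $W=S$ and $N=J_+$, shows that $\Omega=\Omega_B$ near $x^*$.

Let $x\in\Omega_B^<$ be near $x^*$. Then $A(x)=J(x)$, so (A2) follows from Lemma 2(b) applied to $g_\ell$, $\ell\in K$. Furthermore, a neighbourhood of $x$ in $M_B$ is feasible. Hence $x$ is a local maximizer on $M_B$ of each $\pm h_i$ and of each $g_j$ with $j\in A(x)$. By the Lagrange multiplier rule, their gradients at $x$ lie in $\operatorname{range}\nabla F_B(x)$. This is (A1).

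For the last assertion, the first step shows that $\Omega_B$ is an MFCQ reduction whenever A-CRSC holds with $B$. That clearly forces $K\subseteq J_0$, and the third step closes the cycle. ☐

**Remark 1.** Neither item of A-CRSC can be dropped. The constraint $x^2=0$ on $\mathbb R$ satisfies (A2) vacuously and violates (A1). The system of [2, Example 2] is MFCQ-reducible but has no LEB; it satisfies (A1) with $K=\{1\}$ and violates (A2).

**Theorem 2.** *For $\mathcal C^1$ constraints and $x^*\in\Omega$, the following are equivalent:*

*(a) B-CRSC holds at $x^*$;*

*(b) P1, P2 and P3 hold at $x^*$;*

*(c) P2 and P3 hold at $x^*$.*

*When they hold, B-CRSC and A-CRSC hold with every basis $B$, and every $\Omega_B$ is an MFCQ reduction.*

*Proof.* (a)⇒(b). Let B-CRSC hold with $B$. Lemma 5(b), applied to $\pm g_j$ for $j\in J_-$, gives $g_{J_-}=0$ on $\Omega_B$ near $x^*$. Thus $A(x)=J_-$ there. Now (A1) is the hypothesis, and (A2) follows from $C_{J_-}=S$. Theorem 1 gives P1 and P2, and shows that $\Omega=\Omega_B$ near $x^*$. This also gives P3.

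The implication (b)⇒(c) is trivial.

(c)⇒(a). By P3 and Lemma 2, $J_0=J_-$. So Theorem 1(c) holds, and every basis has $K\subseteq J_0$. Hence A-CRSC holds with every basis $B$, and $\Omega_B=\Omega$ near $x^*$. By P3, $A(x)=J_-$ on this set, so (A1) is B-CRSC. ☐

Under B-CRSC, a reduction can therefore be computed from the active gradients at $x^*$ alone: find $J_-$ by linear programming and pick any basis.

The next result, together with Theorem 2, recovers [2, Theorems 5 and 6] and shows that they do not need (C2).

**Proposition 1.** *Conditions (C1) and (C3) imply B-CRSC. In particular, C-CRSC implies B-CRSC.*

*Proof.* Choose a maximal independent subfamily of $\{\nabla h_{\mathcal I}(x^*),\nabla g_{\mathcal J}(x^*)\}$ and extend it to a basis $B$. By (C1), the same indices span $\{\nabla h_{\mathcal I}(x),\nabla g_{\mathcal J}(x)\}$ near $x^*$. These gradients thus lie in $\operatorname{range}\nabla F_B(x)$. Lemma 5(b), used with both signs, shows that $h_{\mathcal I}$ and $g_{\mathcal J}$ vanish on $\Omega_B$ near $x^*$. Then (C3) gives B-CRSC. ☐

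**Example 1** (B-CRSC does not imply C-CRSC). In $\mathbb R^2$, consider

$$g_1(x)=x_2,\qquad g_2(x)=-x_2+x_1x_2^2.$$

Near any point $x^*$ of the $x_1$-axis, $\Omega$ is that axis, $J_-=\{1,2\}$ and $r=1$. The gradients $(0,1)$ and $(x_2^2,\,2x_1x_2-1)$ have rank 1 on the axis and rank 2 off it. So B-CRSC holds with $K=\{1\}$. However, (C2) allows only $\mathcal J=\emptyset$, which violates (C3), and $\mathcal J=\{1,2\}$, which violates (C1). Thus C-CRSC fails at every point of the axis.

The gain is not due only to omitting (C2). On $\mathbb R$, take $g_1(x)=x$, $g_2(x)=\max\{x,0\}^2$ and $x^*=0$. Here $J_-=\{2\}$, $r=0$ and $\Omega_B^<=(-\infty,0)$, so B-CRSC holds. No choice of $\mathcal J$ satisfies both (C1) and (C3).

**Example 2** (A-CRSC does not imply B-CRSC). Let $\theta(t)=e^{-1/t}$ for $t>0$ and $\theta(t)=0$ otherwise. At $x^*=0\in\mathbb R^2$, consider

$$g_1(x)=x_2,\qquad g_2(x)=-x_2-\theta(x_1),\qquad g_3(x)=-x_2-\theta(-x_1).$$

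We have $J_-=\{1,2,3\}$ and $r=1$. With $K=\{1\}$, the set $\Omega_B^<$ is the $x_1$-axis. On it, $A(x)$ equals $\{1,2\}$, $\{1,2,3\}$ or $\{1,3\}$ according as $x_1$ is negative, zero or positive. In each case the corresponding gradients, at $x$ and at $x^*$, are $(0,1)$ and $(0,-1)$. So A-CRSC holds. Since $J_0=\{1\}$, property P3 fails, and so does B-CRSC.

## 5 Consequences of the local error bound

We now ask how much of this structure follows from LEB alone. Call $x\in\Omega$ *steady* if $J(\cdot)$ is constant on a feasible neighbourhood of $x$. Steady points form an open dense subset of $\Omega$. Indeed, $J(y)\subseteq J(x)$ for feasible $y$ near $x$, so in any relatively open subset of $\Omega$ a point with the fewest active inequalities is steady.

**Corollary 1.** *(a) If LEB holds at $x^*$, then B-CRSC holds on an open dense subset of a feasible neighbourhood of $x^*$.*

*(b) If $h$ is affine and every $g_j$ is convex and $\mathcal C^1$, then LEB, A-CRSC and B-CRSC at $x^*$ are equivalent.*

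*Proof.* (a) At a steady point near $x^*$, LEB holds and all active inequalities vanish on a feasible neighbourhood. Apply Theorem 2 there.

(b) For $x\in\Omega$, convexity gives $x-x^*\in L_\Omega(x^*)\subseteq S^\perp$. For $j\in J_-$ it follows that $0\ge g_j(x)\ge\nabla g_j(x^*)^t(x-x^*)=0$. So P3 always holds, and Theorems 1 and 2 apply. ☐

Part (b) complements W. Li's characterization of error bounds for differentiable convex inequalities by Abadie's CQ [9]. Example 1 shows that both parts fail with C-CRSC in place of B-CRSC.

Say that $\Omega$ *has an MFCQ description* at $x^*$ if it coincides near $x^*$ with the solution set of some finite $\mathcal C^1$ system satisfying MFCQ at $x^*$. The functions need not be among the original constraints.

**Theorem 3.** *Assume LEB at $x^*$. Then $\Omega$ has an MFCQ description at $x^*$ if and only if $\dim L_\Omega(x)$ is constant for $x\in\Omega$ near $x^*$.*

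*Proof.* LEB holds at feasible $x$ near $x^*$, so $T_\Omega(x)=L_\Omega(x)$ by Lemma 2. An MFCQ description with $q$ equalities makes the dimension of this cone equal to $n-q$. This proves necessity.

Conversely, let $E$ be a compact feasible neighbourhood of $x^*$ on which LEB holds and $\dim L_\Omega(x)=n-r$. Let $P(x)$ be the orthogonal projector onto $L_\Omega(x)^\perp$, which has rank $r$.

Consider $x^k\to x$ in $E$ with $J(x^k)=D$ and $P(x^k)\to P'$. Write $L_D(x)$ for the cone $L_D$ with reference point $x$. Lemma 2(a) at $x$ gives

$$L_\Omega(x)\subseteq L_D(x)\subseteq\ker P'.$$

Since $P'$ is an orthogonal projector of rank $r$, we get $P'=P(x)$. Every convergent sequence in $E$ has a subsequence of this kind, so $P$ is continuous on $E$.

If also $y^k\to x$ in $E$ and $(y^k-x^k)/\|y^k-x^k\|\to v$, then (1) at $x$ gives $v\in L_D(x)$. Hence $P(x)v=0$. By compactness,

$$P(x)(y-x)=o(\|y-x\|)\quad\text{uniformly for }x,y\in E.$$

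These are the hypotheses of Whitney's extension theorem [14] for the value $0$ and the derivative $P$. It provides a $\mathcal C^1$ map $\Phi:\mathbb R^n\to\mathbb R^n$ with $\Phi=0$ and $\Phi'=P$ on $E$.

Let the columns of $Q$ be an orthonormal basis of $S$, and put $F=Q^t\Phi$. Then $\nabla F(x^*)=Q$. By Lemma 3, $\Omega=\{F=0,\ g_{J_+}\le0\}$ near $x^*$. This system satisfies MFCQ by Lemma 1. ☐

For $\mathcal C^\infty$ data, new functions may really be needed.

**Example 3** (LEB and an MFCQ description do not imply MFCQ-reducible). With $\theta$ as in Example 2, consider the four inequalities $\pm x_2-\theta(\pm x_1)\le0$, with independent signs. Their residual is $|x_2|$, so $\Omega$ is the $x_1$-axis and LEB holds. At the origin, $r=1$ and $J_0=\emptyset$. By Theorem 1, MFCQ-reducible fails.

This cannot happen for analytic data, where LEB forces the constraints in $J_0$ to satisfy conditions like (C2) and (C3).

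**Theorem 4.** *Let $h$ and $g$ be real analytic near $x^*$, and assume LEB at $x^*$. Put $W=\operatorname{span}\{\nabla h(x^*),\nabla g_{J_0}(x^*)\}$. Let $F$ be any subfamily of $(h,g_{J_0})$ whose gradients at $x^*$ form a basis of $W$, and let $M=\{F=0\}$. Then:*

1. *$C_{J_0}=W$;*
2. *$h$ and $g_{J_0}$ vanish on $M$ near $x^*$, and their gradients have constant rank there;*
3. *near $x^*$, $\Omega$ is the closure of $\{x\in M\mid g_j(x)<0\ \text{for all}\ j\notin J_0\}$.*

*Proof.* Let $x^k\to x^*$ be any sequence of steady points with a common active set $D$. Such sequences exist by density. We show that $D=J_0$, obtaining items 1 and 2 along the way.

First we identify $C_D$. For large $k$, LEB holds at $x^k$, and $(h,g_D)$ vanishes on $\Omega$ near $x^k$. Apply Lemma 3 at $x^k$ to a subfamily of $(h,g_D)$ whose gradients at $x^k$ form a basis of the span of the active gradients. In this application $N=\emptyset$. So $\Omega$ is a manifold near $x^k$, with tangent space

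$$V_k=\{\nabla h(x^k),\nabla g_D(x^k)\}^\perp.$$

Passing to a subsequence, the $V_k$ have a common dimension $s$ and converge to a subspace $V$ of dimension $s$. Lemma 2(a) and the continuity of the gradients give

$$L_D\subseteq V\subseteq\{\nabla h(x^*),\nabla g_D(x^*)\}^\perp\subseteq L_D.$$

These sets are therefore equal. Taking polars,

$$C_D=\operatorname{span}\{\nabla h(x^*),\nabla g_D(x^*)\},\qquad\dim C_D=n-s. \tag{3}$$

Next we use analyticity. Let $\tilde F=(h_I,g_K)$ be any subfamily of $(h,g_D)$ whose gradients at $x^*$ form a basis of $C_D$. A small connected open neighbourhood $\tilde M$ of $x^*$ in $\{\tilde F=0\}$ is an analytic manifold of dimension $s$. For large $k$, a neighbourhood of $x^k$ in $\Omega$ is an $s$-dimensional manifold contained in $\tilde M$, so it is open in $\tilde M$. The functions $h$ and $g_D$ vanish on it. By the identity theorem, they vanish on all of $\tilde M$.

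Now apply Lemma 4 to the subsystem $\Omega_D=\{h=0,\ g_D\le0\}$, with $\Omega'=\{\tilde F=0\}$. The latter satisfies MFCQ, and hence LEB. Its points near $x^*$ lie in $\Omega_D$ and have active set $D$ in that subsystem, and (2) holds by (3). Thus $\Omega_D=\tilde M$ near $x^*$.

Since $\Omega\subseteq\Omega_D$, we obtain $D\subseteq J_0$. Conversely, $J_0\subseteq J(x^k)=D$ for large $k$. So $D=J_0$, and (3) is item 1. We may now take $\tilde F=F$, which gives the vanishing in item 2. The gradients of functions vanishing on $M$ lie in $\operatorname{range}\nabla F(x)$, so the rank is constant.

Finally, the sequence was arbitrary and there are finitely many active sets. Hence all steady points near $x^*$ have active set $J_0$, and so belong to the set in item 3. That set is feasible near $x^*$ by item 2, and steady points are dense in $\Omega$. This proves item 3. ☐

In particular, $\Omega$ has pure dimension $n-\dim W$ near $x^*$. We denote this number by $\dim_{x^*}\Omega$. Example 2 shows that item 1 fails for $\mathcal C^\infty$ data.

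**Corollary 2.** *Let $h$ and $g$ be real analytic near $x^*$, and assume LEB at $x^*$. The following are equivalent:*

*(a) MFCQ-reducible, or equivalently A-CRSC, holds at $x^*$;*

*(b) $\Omega$ has an MFCQ description at $x^*$;*

*(c) $\dim_{x^*}\Omega=\dim L_\Omega(x^*)$.*

*Proof.* Clearly (a) implies (b). By Theorem 4, there are feasible points $x$ arbitrarily near $x^*$ where $L_\Omega(x)=T_\Omega(x)$ has dimension $n-\dim W$. So (b) implies (c), by Theorem 3. Finally, (c) says that $\dim W=r$, and Theorem 1 gives (a). ☐

Condition (c) is not automatic. The system $0\le x_1\le x_2^2$ of [2, Example 4] satisfies LEB at the origin, because $d(x,\Omega)\le\rho(x)$. Its feasible set has dimension 2, while its linearized cone at the origin has dimension 1.

### 5.1 The characterizations on Riemannian manifolds

Let $h$ and $g$ be $\mathcal C^1$ on a finite-dimensional Riemannian manifold $\mathcal M$. Definitions 1 and 2 make sense with Riemannian gradients and the Riemannian distance. It was conjectured in [1] that CRSC implies LEB in this setting, and [2, Theorem 7] proves this for embedded submanifolds of $\mathbb R^n$. Only a change of coordinates is needed to remove that restriction and to transport our results.

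**Corollary 3.** *Theorems 1 and 2 hold on $\mathcal M$, with no completeness or embedding assumption. In particular, CRSC on $\mathcal M$ implies LEB.*

*Proof.* The proofs above are local, so they apply in a chart around $x^*$. In coordinates, Riemannian gradients at $x$ are obtained from Euclidean ones by an invertible matrix depending only on $x$. Ranks and conic relations among gradients at one point are thus unchanged. Every condition involved, other than LEB, is therefore equivalent to its coordinate version.

On a closed coordinate ball around $x^*$, the metric lies between two constant multiples of the Euclidean one. Curves that start in a smaller concentric ball and leave the larger one have length bounded away from zero. The two distances are therefore comparable on a sufficiently small ball. Since $d(x,\Omega)\le d(x,x^*)$ in either distance, only feasible points of that ball matter when $x$ is close to $x^*$. So LEB is also equivalent to its coordinate version.

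The last claim follows because CRSC implies B-CRSC. ☐

## 6 Conclusions

For finitely many $\mathcal C^1$ constraints, A-CRSC is equivalent to reducibility to MFCQ together with LEB, and B-CRSC is equivalent to the three conclusions obtained from C-CRSC in [2]. Neither hypothesis can be weakened without losing one of its conclusions. For analytic constraints satisfying LEB, the only obstruction to a reduction is a gap between the dimensions of the feasible set and of its linearized cone.

These results concern the two properties jointly, since each of them can hold without A-CRSC. A natural next question is whether the second-order results proved under C-CRSC in [3] remain valid under B-CRSC.
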